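# Risk Aversion and the Limits of Inconspicuous Trading in Kyle's Model with Stochastic Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekren, Mostowski and Žitković constructed an equilibrium of Kyle's model with stochastic liquidity and a general prior. Their insider is risk neutral and inconspicuous: the order flow has the law of the noise. We show that, for generic priors, this conclusion extends to no positive risk aversion. Let the insider have exponential utility and trade absolutely continuously. Let the noise volatility be positive and suitably integrable, and suppose that the total noise variance is random. For an open dense set of priors, we prove a positive lower bound on the insider's regret plus the relative entropy of the order flow with respect to the noise. The bound is uniform over all rational path-dependent pricing rules. For two-point priors, an inconspicuous equilibrium exists if and only if the total variance is deterministic. For a two-point prior and a single Poisson rise in liquidity, of small intensity, we construct an exact equilibrium, in which part of the informed order flow is necessarily predictable.

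## 1. Introduction

In the continuous-time model of Kyle (1985), an insider who knows the terminal value $\tilde v$ of an asset trades alongside noise traders. A competitive market maker prices the asset from their combined orders. In equilibrium the insider is *inconspicuous*: the market maker expects his trading rate to be zero, and the total order flow has the law of the noise alone. Many constructions of equilibria rest on this property, because it fixes the law of the order flow before the pricing rule is known.

The property survives when the noise volatility is stochastic and the insider is risk neutral. It also survives when the insider has exponential utility and the volatility is constant. This paper asks whether it survives both changes together.

### 1.1. Literature review

Back (1992) solved Kyle's model for non-Gaussian priors, and Collin-Dufresne and Fos (2016) introduced stochastic noise volatility for Gaussian priors. Ekren, Mostowski and Žitković (2022), EMZ below, combined the two. They obtain an inconspicuous equilibrium for every absolutely continuous, square-integrable prior and a large class of volatilities. Ekren, Nikitopoulos and Vy (2026) treat several Gaussian assets, under a martingale condition on a dual optimizer. In all these papers the insider is risk neutral.

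Risk-averse insiders facing deterministic volatility are studied by Baruch (2002), Cho (2003), Bose and Ekren (2020) and Chhaibi, Ekren and Noh (2025). The closest earlier impossibility result is Cho's: within a restricted class of pricing rules, risk aversion forces the prior to be Gaussian. Bose and Ekren removed that obstruction by enlarging the class. For small risk aversion, they construct inconspicuous equilibria for smooth priors that are strongly log-concave, or have a density bounded below on a compact support.

Predictable order flow is known to arise for other reasons, such as risk-averse market makers (Çetin and Danilova, 2016) or trading constraints (Choi, Kwon and Larsen, 2022). We know of no earlier result on a risk-averse insider facing stochastic liquidity.

### 1.2. Our contributions

Let $A_T=\int_0^T\sigma_t^2\,dt$ be the total noise variance. Throughout, the insider has exponential utility and trades absolutely continuously, and $\sigma$ satisfies Assumption 2.1, which covers all the volatilities of EMZ.

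Our main result, Theorem 2.1, is a lower bound. Suppose that $A_T$ is random and that the prior is sufficiently close to a nondegenerate, compactly supported law with an isolated extreme point. Then no rational pricing rule allows the insider to be both nearly optimal and nearly inconspicuous. Pricing rules are arbitrary measurable functionals of the observed history, so, unlike Cho's obstruction, this one does not depend on their form.

It follows that, for a residual set of the priors allowed by EMZ, there is no inconspicuous equilibrium at any positive risk aversion. The condition on $A_T$ is sharp: for two-point priors it is also necessary for nonexistence (Proposition 2.1).

We also show by example what can replace the inconspicuous equilibrium. Theorem 3.1 constructs an exact equilibrium for a two-point prior and a Poisson rise in liquidity of small intensity. The expected informed order flow in it is bounded and nonzero.

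The proof of the lower bound compares two types of insider when the price is at a small distance $\delta$ above an isolated lowest value. Put $\ell=\sqrt{2\log(1/\delta)}$.

- The lowest type has little at stake, so he values future liquidity by an average, $b$. He can manipulate the price unless the market absorbs about $b\ell$ shares cheaply.
- A high type has much at stake, so he is governed by the worst case $a=\operatorname{ess\,inf}A_T$. In that case he can buy only about $\sqrt a\,\ell$ shares while staying inconspicuous.

When $A_T$ is random, $b>\sqrt a$, and the high type prefers to buy at once.

Several ingredients have precedents. Trading schedules with a deterministic variance budget come from Collin-Dufresne and Fos and from EMZ, and Ekren, Nikitopoulos and Vy give their variational meaning. Restricting price impact by excluding manipulation is the theme of Huberman and Stanzl (2004). Our differential inequality is of the kind found in martingale proofs of Gaussian isoperimetry (Barthe and Maurey, 2000). The construction for deterministic $A_T$ is a two-point version of that of Bose and Ekren, and we do not claim it as new.

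### 1.3. Organization of the paper

Section 2 describes the model and states the lower bound. Section 3 gives examples, including the conspicuous equilibrium. Section 4 contains the proofs.

## 2. Problem setup and the main result

### 2.1. The probabilistic setup

Fix $T>0$. Let $B$ be a Brownian motion and $S$ an independent Lévy process, the public signal. Let $\mathcal F_0$ be a $\sigma$-algebra independent of $(B,S)$. The value $\tilde v$ is integrable and $\mathcal F_0$-measurable, and its law $\nu$ is the *prior*. We allow $\mathcal F_0$ to be larger than $\sigma(\tilde v)$, so the insider may randomize. His filtration $\mathcal F$ is the usual augmentation of $\mathcal F_0\vee\mathcal F_t^{B,S}$.

We write $\mathcal E$ for the stochastic exponential, $\Phi$ for the standard normal distribution function and $\mathcal W_1$ for the Wasserstein distance.

### 2.2. The model

The noise demand and its variance are
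$$Z_t=\int_0^t\sigma_s\,dB_s,\qquad A_t=\int_0^t\sigma_s^2\,ds .$$
A *strategy* is a process $X_t=\int_0^t\theta_s\,ds$ with $\theta$ $\mathcal F$-progressive. The market maker observes $Y=X+Z$ and $S$, which generate the filtration $\mathcal F^m$.

**Definition 2.1.** A *pricing rule* $\mathbf P$ is a progressively measurable functional of the path of $(Y,S)$. Write $P_t=\mathbf P_t(Y,S)$. A strategy is *admissible* if the wealth
$$\Pi^X_t=\int_0^t(\tilde v-P_s)\theta_s\,ds$$
is well defined and bounded below, uniformly in $t$, by an integrable random variable. The pair $(\mathbf P,X)$ is *rational* if $X$ is admissible and $P_t=\mathbb E[\tilde v\mid\mathcal F^m_t]$ a.s. for every $t$.

**Definition 2.2.** Let $\gamma>0$ be the insider's risk aversion, and let $\mathbb Q$ be the law of $(Z,S)$. The *regret* is
$$\operatorname{Reg}(\mathbf P,X)=\mathbb E\big[e^{-\gamma\Pi^X_T}\big]-\inf_{X'\text{ admissible}}\mathbb E\big[e^{-\gamma\Pi^{X'}_T}\big].$$
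We denote by $\operatorname{Ent}(X)$ the relative entropy of the law of $(Y,S)$ with respect to $\mathbb Q$. An *equilibrium* is a rational pair with zero regret. It is *inconspicuous* if $\operatorname{Ent}(X)=0$.

Suppose that $\mathbb E\int_0^T|\theta_t|\,dt<\infty$, and put $\bar\theta_t=\mathbb E[\theta_t\mid\mathcal F^m_t]$. The entropy of a Brownian motion with drift, relative to Wiener measure, is at most half the expected energy of the drift (Lehec, 2013). Applying this to the innovation decomposition of $Y$, given $S$, yields
$$\operatorname{Ent}(X)\le \frac12\,\mathbb E\int_0^T\frac{\bar\theta_t^2}{\sigma_t^2}\,dt. \tag{2.1}$$
So the usual condition $\bar\theta=0$ implies that $X$ is inconspicuous in our sense.

### 2.3. Regularity assumptions

**Assumption 2.1.** The process $\sigma$ is càdlàg and $\mathcal F^S$-adapted, $\inf_t\sigma_t>0$ a.s., and $\mathbb E\sqrt{A_T}<\infty$.

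**Remark 2.1.** In EMZ, $S$ is a Brownian motion $W$, and $\sigma$ is a bounded continuous process, bounded away from zero, times the exponential of a BMO martingale. Such an exponential is bounded in $L^q$ for some $q>1$ (Kazamaki, 1994, Theorem 3.1), so Assumption 2.1 holds.

EMZ also allow a term $\rho\sigma\,dW$ in $dZ$, with $|\rho|<1$. This term is public. Subtracting it replaces $\sigma$ by $\sqrt{1-\rho^2}\,\sigma$ and gives our model. Their Theorem 2.1 provides an equilibrium with $X$ absolutely continuous and $\operatorname{Ent}(X)=0$ for a risk-neutral insider.

### 2.4. Building blocks of the lower bound

Suppose that $A_T$ is not a.s. constant, and put
$$a_0=\operatorname{ess\,inf}A_T,\qquad b_0^2=\int_0^\infty\mathbb P(A_T>u)^2\,du .$$
The integral is the mean of the minimum of two independent copies of $A_T$, so it is finite. Its integrand equals $1$ on $[0,a_0)$ and is positive just beyond $a_0$. Hence $b_0>\sqrt{a_0}$.

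Let $g(u)=\mathbb P(A_T>u)/b_0$ and $\alpha_t=\sigma_tg(A_t)\mathbf 1_{\{\sigma_t\le\bar\sigma\}}$. Then $\int_0^T\alpha_t^2\,dt\le1$, and $k=T\|\sigma\alpha\|_\infty$ is finite. Set
$$V_t=\mathbb E\Big[\int_t^T\sigma_s\alpha_s\,ds\,\Big|\,\mathcal F^S_t\Big].$$
As $\bar\sigma\to\infty$, $V_0$ increases to $b_0$. We can therefore fix $\bar\sigma$ and constants such that
$$\sqrt{a_0}<\sqrt a<b_1<b_2<b_3<V_0,\qquad \pi_0:=\mathbb P(A_T\le a)>0. \tag{2.2}$$
Let $\zeta$ be the minimum of $T/2$ and the first time at which one of the following inequalities fails:
$$V_t>b_3,\qquad \mathbb P(A_T\le a\mid\mathcal F^S_t)>\frac{\pi_0}2,\qquad \mathbb E\big[\sqrt{A_T}\mid\mathcal F^S_t\big]<2\,\mathbb E\sqrt{A_T}. \tag{2.3}$$
By right continuity, $\zeta>0$ a.s.

### 2.5. The main theorem and some consequences

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, that $A_T$ is not a.s. constant and that $\gamma>0$. Let $\nu_0$ be a compactly supported probability measure, not a point mass, whose smallest or largest support point is isolated in its support. Then there is $c>0$ such that, for every prior $\nu$ with $\mathcal W_1(\nu,\nu_0)<c$, every rational pair satisfies*
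$$\operatorname{Reg}(\mathbf P,X)+\operatorname{Ent}(X)\ge c .$$

Let $\mathcal D$ be the set of probability densities with finite second moment, which is the class of priors in EMZ. We give it the complete metric $\int(1+v^2)|f_1-f_2|\,dv$.

**Corollary 2.1.** *Suppose that Assumption 2.1 holds and that $A_T$ is not a.s. constant. Let $I\subset(0,\infty)$ be compact. The priors that admit an inconspicuous equilibrium for some $\gamma\in I$ form a nowhere dense set, both for $\mathcal W_1$ and in $\mathcal D$. Consequently, for a residual set of priors in $\mathcal D$, there is no inconspicuous equilibrium for any $\gamma>0$.*

**Proposition 2.1.** *Suppose that Assumption 2.1 holds, that $\gamma>0$ and that $\nu$ has exactly two support points. An inconspicuous equilibrium exists if and only if $A_T$ is a.s. constant.*

**Remark 2.2.**

1. By (2.1), for the priors in Theorem 2.1, every equilibrium with $\mathbb E\int|\theta|\,dt<\infty$ satisfies $\mathbb E\int\bar\theta^2\sigma^{-2}\,dt\ge2c$.
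2. Allowing deviations with jumps or diffusive parts can only increase the regret. We do require the strategy $X$ itself to be absolutely continuous.
3. The constant $c$ is not explicit. The theorem does not decide individual priors outside its neighborhoods. In particular, we leave open the exactly Gaussian and exactly lognormal cases.

## 3. Examples

### 3.1. Priors and volatilities

Let $S=W$ be a Brownian motion. Theorem 2.1 applies to $\sigma_t=1+\varepsilon\sin W_t$ for every $\varepsilon\in(0,1)$, to geometric Brownian volatility, and to the truncated CIR volatility of EMZ (Section 3.2.2). In each case the driving diffusion follows any smooth path in its state space closely with positive probability, so $A_T$ is not constant.

The theorem covers every finitely supported prior other than a point mass. It therefore also covers the lognormal mixtures of EMZ (Section 3.1.4), provided at least two components have distinct means and all components are sufficiently narrow.

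Randomness of $\sigma$ alone is not the obstruction. Let $\sigma_t^2=1+\varphi(t)\tanh W_{T/2}$, where $\varphi$ is smooth and supported in $(T/2,T)$, with $|\varphi|<1$ and $\int\varphi=0$. Then $A_T=T$, and Proposition 2.1 gives an inconspicuous equilibrium for two-point priors.

### 3.2. A conspicuous equilibrium

Let $S$ be a Poisson process of rate $r$, with first jump time $\varrho$. Fix $\kappa>1$ and put
$$\sigma_t=\mathbf 1_{\{t<\varrho\}}+\kappa\,\mathbf 1_{\{t\ge\varrho\}} .$$
This is a simple case of the regime switching considered by Collin-Dufresne and Fos (2016). Let $\nu$ have support $\{0,1\}$.

**Theorem 3.1.** *For every $\gamma>0$, $\kappa>1$ and $T>0$, there are $r_0,K_0>0$ such that the model above has an equilibrium whenever $0<r\le r_0$. In it, $P_T=\tilde v$ and*
$$dP_t=\Lambda_t\,(dY_t-\bar\theta_t\,dt),\qquad \theta_t=\bar\theta_t+\sigma_t^2\Lambda_t\,\frac{\tilde v-P_t}{P_t(1-P_t)}, \tag{3.1}$$
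*where $\Lambda>0$ and $\bar\theta$ are $\mathcal F^m$-adapted. The expected trading rate $\bar\theta$ is bounded by $K_0r$ and vanishes after $\varrho$. Moreover,*
$$0<\operatorname{Ent}(X)\le \tfrac12TK_0^2r^2 .$$

The rate $\bar\theta$ is given by (4.10) below. It is proportional to the difference between the factors by which the liquidity shock multiplies the expected utilities of the two types. We do not know whether conspicuous equilibria exist for the Brownian volatilities of Section 3.1.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Reductions

We may change the signs of $\tilde v,P,X,B$, translate and rescale $\tilde v$ and $P$, and rescale $X$ and $\sigma$. So assume that $\gamma=1$, that $\nu_0$ is carried by $\{0\}\cup[d,1]$ with $d>0$, and that $0<\nu_0(\{0\})<1$.

If the theorem fails, there are priors $\nu_n\to\nu_0$ in $\mathcal W_1$ and rational pairs whose regret and entropy tend to zero. We suppress $n$. The symbols $o(1)$ and $o_P(1)$ denote convergence to zero as $n\to\infty$, the latter in probability. Constants never depend on $n$.

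The law of $(Y,S)$ is absolutely continuous with respect to $\mathbb Q$. By Pinsker's inequality, it converges to $\mathbb Q$ in total variation. We consider functionals of $(Y,S)$ under both laws, fixing nonanticipative versions where necessary. These include integrals of bounded $\mathcal F^m$-progressive processes against $Y$.

Tightness and convergence in probability of such functionals pass from one law to the other. If the functionals are bounded by a fixed multiple of $1+\sqrt{A_T}$, their two expectations differ by $o(1)$. We call these facts *transfer*.

Let $\hat v$ be a point of $\{0\}\cup[d,1]$ nearest to $\tilde v$, so that $\mathbb E|\tilde v-\hat v|=o(1)$. Put $\hat P_t=\mathbb E[\hat v\mid\mathcal F^m_t]\in[0,1]$ and $\mathcal G_t=\mathcal F^m_t\vee\mathcal F^S_T$. Future increments of $S$ are independent of $\mathcal F_t$, so
$$\hat P_t=\mathbb E[\hat v\mid\mathcal G_t]. \tag{4.1}$$
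For the same reason, $\mathcal F^S$-martingales are $\mathcal F^m$-martingales under both laws.

Under $\mathbb Q$, the filtration $\mathcal G$ is generated by $S$ and an independent Brownian motion, so its martingales are continuous. By Bayes' rule, $\hat P$ is therefore $\mathbb P$-a.s. continuous.

Rationality and Doob's inequality give
$$\operatorname*{ess\,sup}_t|P_t-\hat P_t|=o_P(1). \tag{4.2}$$
Write $dX=dY-dZ$. Estimating integrals against $Z$ directly, and those against $Y$ under $\mathbb Q$ and then by transfer, we obtain
$$\Pi_t=\int_0^t(\hat v-\hat P_s)(dY_s-dZ_s)+o_P(1)\quad\text{uniformly in }t. \tag{4.3}$$
The same estimates show that $\sup_t|\Pi_t|$ is tight.

#### 4.1.2. Deviations

Let $\tau$ be an $\mathcal F^m$-stopping time. A *test rate after $\tau$* is a progressive functional $\vartheta$ of $(Y,S)$ that vanishes before $\tau$ and is bounded by a constant $N$. Both $\tau$ and $\vartheta$ may depend on $n$. Under $\mathbb Q$, define
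$$\mathcal E^\vartheta=\mathcal E\Big(\int\vartheta\sigma^{-2}\,dY\Big),\qquad \Xi^\vartheta_t=\mathcal E^\vartheta_t\exp\Big(\int_0^t\hat P_s\vartheta_s\,ds\Big).$$
Given $S$, the process $\mathcal E^\vartheta$ is a martingale with second moment at most $\exp(N^2T/\inf\sigma^2)$. Hence the variables $\mathcal E^\vartheta_t$ and $\Xi^\vartheta_t$ are uniformly integrable under $\mathbb Q$, uniformly in $n$. For $v\in[0,1]$, put
$$u^\vartheta(v)=\mathbb E^{\mathbb Q}\big[\Xi^\vartheta_T\,e^{-v\int_0^T\vartheta_s\,ds}\mid\mathcal F^m_\tau\big]\le e^{NT},\qquad u^*=\mathbb E\big[e^{-(\Pi_T-\Pi_\tau)}\mid\mathcal F_\tau\big].$$

**Lemma 4.1.** *For every test rate after $\tau$, we have $u^*\le u^\vartheta(\hat v)+o_P(1)$.*

*Proof.* For fixed $n$, replace $\vartheta_t$ by the delayed average $j\int_{t-2/j}^{t-1/j}\vartheta_s\,ds$. As $j\to\infty$, these averages converge in $L^2(dt)$ along every path. By Scheffé's lemma, the corresponding functions $u^\vartheta$ converge in $L^1(\mathbb Q)$, uniformly in $v$. Choosing $j=j(n)$ large, we may assume that $\vartheta$ is delayed.

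We can then solve, step by step, for the order flow $Y'$ that agrees with $Y$ up to $\tau$ and afterwards satisfies $dY'=\vartheta(Y',S)\,dt+dZ$. By Girsanov's theorem, the law of $(Y',S)$ given $\mathcal F_\tau$ is the $\mathbb Q$-conditional law given $\mathcal F_\tau^m$, weighted by $\mathcal E^\vartheta_T$. In particular, the law of $(Y',S)$ is within $o(1)$ of $\mathcal E_T^\vartheta\cdot\mathbb Q$ in total variation. By uniform integrability, (4.2) also holds along $(Y',S)$.

Let the insider trade at rate $\vartheta$ after $\tau$, with two precautions. He does not trade if $|\tilde v|>2$, and he stops when $\int_\tau^t|P_s|\,ds$ exceeds $2T$. His gain after $\tau$ is then bounded in absolute value by $4NT$. It equals $\int(\hat v-\hat P)\vartheta\,dt+o_P(1)$, evaluated along $(Y',S)$. Its conditional exponential moment $\tilde u$, defined like $u^*$, is therefore $u^\vartheta(\hat v)+o_P(1)$.

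Switching from $X$ to this strategy at $\tau$, on the event $\{u^*>\tilde u\}$, is admissible. Hence
$$\mathbb E\big[e^{-\Pi_\tau}(u^*-\tilde u)^+\big]\le\operatorname{Reg}(\mathbf P,X)=o(1).$$
Since $\Pi_\tau$ is tight, the claim follows. ∎

#### 4.1.3. The price approaches the lowest value

Fix $\delta<1/e$ positive and smaller than the mean of $\nu_0$. Define
$$\ell=\sqrt{2\log(1/\delta)},\qquad \tau=\inf\{t:\hat P_t\le\delta\}\wedge\zeta,\qquad D=\{\tau<\zeta\}.$$
For large $n$, continuity gives $\hat P_\tau=\delta$ on $D$, $\mathbb P$-a.s. The inequalities (2.3) hold at time $\tau$ on $D$.

**Lemma 4.2.** $\liminf_n\mathbb P(D)>0$.

*Proof.* Suppose that $\mathbb P(D)\to0$ along a subsequence. Apply Lemma 4.1 at time $0$ with $\vartheta_t=-N\mathbf 1_{\{t<\zeta\}}$. Off $D$ we have $\int_0^\zeta\hat P_t\,dt\ge\delta\zeta$. Transfer and uniform integrability give
$$u^\vartheta(0)\le\mathbb E\big[e^{-N\delta\zeta}\big]+o(1).$$
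Since $N$ is arbitrary and $\zeta>0$, it follows that $\mathbb E[\min(1,e^{-\Pi_T});\hat v=0]\to0$. This contradicts the tightness of $\Pi_T$, because $\mathbb P(\hat v=0)\to\nu_0(\{0\})>0$. ∎

A subscript $D$ will denote conditioning on $D$. By Lemma 4.2, transfer remains valid after this conditioning. We record that
$$\mathbb P(\hat v>0\mid\mathcal F^m_\tau)\le\delta/d\quad\text{on }D, \tag{4.4}$$
and we put $G=\int_\tau^T\hat P\,dY$.

#### 4.1.4. The lowest type gains little

**Lemma 4.3.** *There is a constant $C_0$, independent of $\delta$, such that every test rate after $\tau$ satisfies*
$$\mathbb E^{\mathbb Q}_D[\Xi^\vartheta_T]\ge1-\epsilon-o(1),\qquad\text{where }\ \epsilon=C_0\,\delta\log(1/\delta).$$

*Proof.* Let $M=\int_\tau^T\hat P\,dZ$. Then $\mathbb E[M\mid\mathcal F_\tau]=0$. The variables $M$ are uniformly integrable, because $\mathbb E[M^2\mid S]\le A_T$ and $\mathbb E\sqrt{A_T}<\infty$.

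On $\{\hat v=0\}$, (4.3) reads $\Pi_T-\Pi_\tau=M-G+e_n$ with $e_n=o_P(1)$. Using $1-e^{-x}\le\min(1,x)$, we get on this event
$$1-e^{-(\Pi_T-\Pi_\tau)}\le M+\min\big(1+|M|,\ |G|+|e_n|\big).$$
Condition on $\mathcal F_\tau$. Then truncate the last term at a fixed level, apply transfer, and remove the truncation using the uniform integrability of $M$. This gives
$$\mathbb E_D\big[(1-u^*)^+;\hat v=0\big]\le\mathbb E^{\mathbb Q}_D|G|+o(1).$$

By the Burkholder–Davis–Gundy inequality under $\mathbb Q$, followed by transfer,
$$\mathbb E^{\mathbb Q}_D|G|\le C_{\rm BDG}\,\mathbb E_D\Big[\sqrt{A_T}\,\sup_{t\ge\tau}\hat P_t\Big]+o(1).$$
By (4.1), given $\mathcal G_\tau$, the process $\hat P$ is a $[0,1]$-valued martingale started at $\delta$. Its supremum has conditional mean at most $\delta(1+\log(1/\delta))$. Also, $\mathbb E_D\sqrt{A_T}\le2\,\mathbb E\sqrt{A_T}$ by (2.3). Together with (4.4), these bounds give, for a suitable $C_0$,
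$$\mathbb E_D\big[\min(u^*,1);\hat v=0\big]\ge1-\epsilon-o(1).$$
By Lemma 4.1, the same lower bound holds for $\mathbb E_D[u^\vartheta(0)]$. Since $u^\vartheta(0)$ is bounded, we may transfer it to $\mathbb Q$. ∎

#### 4.1.5. The market is deep

**Lemma 4.4.** *Let $\bar q=b_1\ell$. If $\delta$ is small enough, there is $N\ge2\bar q/T$ such that the test rate $\vartheta^0=N\mathbf 1_{(\tau,\tau+\bar q/N]}$ satisfies*
$$\limsup_n\mathbb E^{\mathbb Q}_D\big[\Xi_T^{\vartheta^0}\big]\le2 .$$

*Proof.* Write $\Xi=\Xi^{\vartheta^0}$. For $0\le q\le\bar q$, put $\tau_q=\tau+q/N$ and $f(q)=\mathbb E_D^{\mathbb Q}[\Xi_{\tau_q}]$. Every test rate satisfies
$$d\Xi^\vartheta=\Xi^\vartheta\vartheta\,(\sigma^{-2}dY+\hat P\,dt). \tag{4.5}$$
Hence $f$ is Lipschitz, $f(0)=1$, and $f'(q)=\mathbb E^{\mathbb Q}_D[\Xi_{\tau_q}\hat P_{\tau_q}]$ for almost every $q$.

*Choice of $N$.* We have $V_t=m_t-\int_0^t\sigma\alpha\,ds$, where $m$ is a bounded $\mathcal F^S$-martingale. The filtration of a Lévy process is quasi-left-continuous, so $\langle m\rangle$ is continuous. Thus
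$$\mathbb E^{\mathbb Q}|m_{\tau_q}-m_\tau|^2\le\mathbb E\sup_{0\le t-s\le\bar q/N}\big(\langle m\rangle_t-\langle m\rangle_s\big),$$
and the right side tends to zero as $N\to\infty$. By Lemma 4.2, we can fix $N$ so that, for all large $n$ and all $q$,
$$e^{\bar q}\,\mathbb E^{\mathbb Q}_D|V_{\tau_q}-V_\tau|\le\epsilon .$$
Now $\mathbb E^{\mathbb Q}[\Xi_{\tau_q}\mid\mathcal G_\tau]\le e^{\bar q}$, the variable $V_{\tau_q}$ is $\mathcal G_\tau$-measurable, and $V_\tau>b_3$ on $D$. Therefore
$$\mathbb E^{\mathbb Q}_D\big[\Xi_{\tau_q}\hat P_{\tau_q}V_{\tau_q}\big]\ge b_3f'(q)-\epsilon. \tag{4.6}$$

*A manipulation.* Fix $q$ and $w>0$, and put $x=w+1+k$. For $t\ge\tau_q$, let
$$U_t=x-\int_{\tau_q}^t\alpha_s\big(\sigma_s^{-1}dY_s+\sigma_s\hat P_s\,ds\big),\qquad \eta=\inf\{t\ge\tau_q:U_t\le1\}\wedge T .$$
Consider the test rate $\vartheta$ that buys at rate $N$ on $(\tau,\tau_q]$, equals $-\sigma\alpha/U$ on $(\tau_q,\eta]$, and is zero afterwards. It is bounded because $U\ge1$ up to $\eta$. By (4.5),
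$$\Xi^\vartheta_T=\Xi_{\tau_q}U_\eta/x .$$

Under $\mathbb Q$, the martingale part of $U$ has quadratic variation at most $1$, and its drift has total variation at most $k$. So the conditional probability of $\{\eta<T\}$ given $\mathcal F^m_{\tau_q}$ is at most $e^{-w^2/2}$. It follows that
$$\mathbb E_D^{\mathbb Q}[\Xi_{\tau_q}U_\eta]\le xf(q)-\mathbb E^{\mathbb Q}_D\Big[\Xi_{\tau_q}\int_{\tau_q}^T\sigma_s\alpha_s\hat P_s\,ds\Big]+kf(q)e^{-w^2/2}.$$

Under $\mathbb P$, (4.1) gives
$$\mathbb E\Big[\int_{\tau_q}^T\sigma_s\alpha_s\hat P_s\,ds\,\Big|\,\mathcal F^m_{\tau_q}\Big]=\hat P_{\tau_q}V_{\tau_q}.$$
Multiply this identity by a truncation of $\Xi_{\tau_q}$ and transfer it to $\mathbb Q$. Then remove the truncation by uniform integrability under $\mathbb Q$. The expectation containing the time integral is thus the left side of (4.6), up to $o(1)$. Lemma 4.3 now yields
$$b_3f'(q)\le x\big(f(q)-1\big)+(x+1)\epsilon+kf(q)e^{-w^2/2}+o(1). \tag{4.7}$$

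*Comparison.* We let $w$ depend on $q$:
$$w(q)=w_0+\frac{\bar q-q}{b_2},\qquad w_0=\frac{2+3k}{b_3/b_2-1}.$$
Here $w(0)=w_0+(b_1/b_2)\ell$ with $b_1<b_2$, while $\epsilon=\tfrac12C_0\ell^2e^{-\ell^2/2}$. So, for small $\delta$, we have $(x+1)\epsilon\le e^{-w^2/2}$ for all $q$. Then (4.7) becomes
$$b_3f'\le(w+1+k)(f-1)+(1+kf)e^{-w^2/2}+o(1).$$
The error tends to zero for almost every $q$. It can be taken uniformly bounded, since $0\le f'\le f\le e^{\bar q}$.

The function $F=1+e^{-w^2/2}$ satisfies $F(0)\ge1$, $F\le2$ and
$$b_3F'=\frac{b_3}{b_2}\,we^{-w^2/2}\ge(w+2+3k)e^{-w^2/2}\ge(w+1+k)(F-1)+(1+kF)e^{-w^2/2}.$$
Gronwall's inequality gives $\limsup_nf(\bar q)\le F(\bar q)\le2$. ∎

#### 4.1.6. The high types deviate

The rate $\vartheta^0$ buys exactly $\bar q$ shares. Put $u_0=u^{\vartheta^0}(0)$, which is bounded and $\mathcal F^m_\tau$-measurable. Lemmas 4.1 and 4.4 give
$$u^*\le e^{-\hat vb_1\ell}u_0+o_P(1),\qquad \mathbb E_D[u_0]\le2+o(1). \tag{4.8}$$
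We show that the strategy $X$ does worse than this.

By (4.1) and (2.3),
$$\mathbb P_D(\hat v>0,\ A_T\le a)\ge\mathbb E_D[\hat v;A_T\le a]\ge\pi_0\delta/2 .$$
Let $M'=\int_\tau^T(\hat v-\hat P)\,dZ$ and $R=4\sqrt{a/\pi_0}$. On $D$ and for $t\ge\tau$, both $\hat P_t^2$ and $(\hat v-\hat P_t)^2$ have $\mathcal G_\tau$-conditional mean at most $\delta$. Therefore
$$\begin{aligned}
\mathbb P_D\big(A_T\le a,\ Y_T-Y_\tau>\sqrt a\,\ell\big)&\le\delta/\ell+o(1),\\
\mathbb P_D\big(A_T\le a,\ |G|>R\big)&\le a\delta/R^2+o(1),\\
\mathbb P_D\big(A_T\le a,\ |M'|>R\big)&\le a\delta/R^2 .
\end{aligned}$$
The first line is the Gaussian tail bound under $\mathbb Q$, transferred to $\mathbb P$. The other two follow from Chebyshev's inequality and Itô's isometry given $S$. For $G$ we apply these under $\mathbb Q$ and use transfer.

By (4.3), $\Pi_T-\Pi_\tau=\hat v(Y_T-Y_\tau)-G-M'+o_P(1)$. Hence, if $\ell\ge8/\pi_0$, the event
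$$\Gamma=\big\{\hat v>0,\ \Pi_T-\Pi_\tau\le\hat v\sqrt a\,\ell+2R+1\big\}$$
satisfies $\mathbb P_D(\Gamma)\ge\pi_0\delta/4-o(1)$.

On the other hand, Markov's inequality gives
$$\mathbb P(\Gamma\mid\mathcal F_\tau)\le\mathbf 1_{\{\hat v>0\}}\min\big(1,\ u^*e^{\hat v\sqrt a\,\ell+2R+1}\big).$$
Insert (4.8), and use (4.4) and the fact that $\hat v\ge d$ on $\{\hat v>0\}$. Letting $n\to\infty$, we obtain
$$\frac{\pi_0\delta}4\le\frac{2\delta}{d}\exp\Big(2R+1-d\,(b_1-\sqrt a)\,\ell\Big).$$
By (2.2), $b_1>\sqrt a$, so this is false for small $\delta$. The contradiction proves Theorem 2.1. ∎

### 4.2. Proof of Corollary 2.1

The model with data $(\gamma,\tilde v)$ is equivalent to the one with data $(\gamma',\gamma\tilde v/\gamma')$. So, for $\nu_0$ as in Theorem 2.1, nonexistence holds in a joint neighborhood of each pair $(\gamma',\nu_0)$. By compactness, some $\mathcal W_1$-ball around $\nu_0$ works for all $\gamma\in I$.

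Nondegenerate finitely supported laws are $\mathcal W_1$-dense, which proves the claim for $\mathcal W_1$.

The balls just obtained intersect $\mathcal D$ in open sets. Given a density in $\mathcal D$, truncate it and move a small mass to a point strictly to the left of the remaining support. This produces a law $\nu_0$ as in the theorem. Spreading its atom over a sufficiently short interval gives a density in the ball around $\nu_0$, and this density is as close to the original in $\mathcal D$ as we wish. The last assertion follows by taking $I=[1/j,j]$ for $j\in\mathbb N$. ∎

### 4.3. Proofs of Proposition 2.1 and Theorem 3.1

The nonexistence part of Proposition 2.1 follows from Theorem 2.1. For the existence part, an affine change of $\tilde v$ lets us assume that its values are $0$ and $1$.

#### 4.3.1. A linear equation

**Lemma 4.5.** *Let $\beta$ be Borel on $[0,T)\times\mathbb R$, with $|\beta|\le K$. The equation*
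$$H_t+\tfrac12H_{ll}+\beta H_l=0$$
*has exactly one bounded solution $H^\beta\in W^{1,2}_{4,\mathrm{loc}}$ that attains the terminal value $\mathbf 1_{\{l>0\}}$ continuously away from $l=0$. With $s=T-t$, it satisfies*
$$\Phi\Big(\frac{l-Ks}{\sqrt s}\Big)\le H\le\Phi\Big(\frac{l+Ks}{\sqrt s}\Big),\qquad H_l\ge c_{K,T}\,H(1-H), \tag{4.9}$$
*where $c_{K,T}>0$. If $\beta_j\to\beta$ weak\* and $|\beta_j|\le K$, then $H^{\beta_j}$ and $H_l^{\beta_j}$ converge locally uniformly to $H^\beta$ and $H^\beta_l$.*

*Proof.* By the Itô–Krylov formula (Krylov, 1980), any such solution equals the probability that a Brownian motion with drift $\beta$, started from $(t,l)$, ends above zero. This gives uniqueness and the first estimate.

Let $\beta$ be smooth with bounded derivatives. Existence is then classical. The function $H_l(T-s,\cdot)$ solves a Fokker–Planck equation in $s$. So $H(T-s,\cdot)$ is the distribution function at time $s$ of a Brownian motion started at zero, with drift $-\beta(T-s,\cdot)$.

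Let $\pi$ be the probability that this diffusion hits $l$ before time $s$. By continuity of its paths, $\pi\ge\min(H,1-H)$. Aronson's (1968) Gaussian lower bound shows that its transition density from $l$ to $l$, over any time interval of length at most $T$, is at least some $c_{K,T}>0$. The strong Markov property at the hitting time gives $H_l\ge c_{K,T}\pi$, which is the second estimate.

Finally, let $\beta_j\to\beta$ weak\*. Interior estimates (Ladyženskaja, Solonnikov and Ural'ceva, 1968) bound $H^{\beta_j}$ in $W^{1,2}_{4,\mathrm{loc}}$. Hence $H^{\beta_j}$ and $H^{\beta_j}_l$ are bounded in local Hölder norms. Every subsequential limit solves the equation with drift $\beta$ and inherits (4.9). Applied to smooth $\beta_j$, this gives existence for general $\beta$. Uniqueness then gives the convergence statement. ∎

#### 4.3.2. Known remaining variance

For $s>0$, define
$$C(s,l)=\frac1\gamma\log\Big[\Phi\Big(\frac{\gamma\sqrt s}2-\frac l{\sqrt s}\Big)+e^{\gamma l}\,\Phi\Big(\frac{\gamma\sqrt s}2+\frac l{\sqrt s}\Big)\Big],\qquad H^\circ=C_l .$$
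The bracket is the mean of $\max(1,e^{\gamma l+\gamma B_s-\gamma^2s/2})$. It follows that $C\ge l^+$, $C(0,l)=l^+$, $C(s,l)-l=C(s,-l)$, $0<H^\circ<1$, and
$$C_s=\tfrac12C_{ll}-\tfrac\gamma2H^\circ(1-H^\circ),\qquad H^\circ_s=\tfrac12H^\circ_{ll}+\gamma\big(H^\circ-\tfrac12\big)H^\circ_l .$$
In particular, (4.9) holds for $H^\circ$ with $K=\gamma/2$, on bounded ranges of $s$.

For Theorem 3.1, let $l^\kappa(t,z)$ be the solution of $H^\circ(\kappa^2(T-t),l)=z$, for $z\in(0,1)$. Evaluating at $(\kappa^2(T-t),l^\kappa)$, set
$$J^\kappa_v(t,z)=C-v\,l^\kappa\ge0\quad(v=0,1),\qquad \lambda^\kappa(t,z)=H^\circ_l .$$
Then $\partial_zJ^\kappa_v=(z-v)/\lambda^\kappa$.

#### 4.3.3. The fixed point before the shock

Let $K=1+\gamma/2$. Let $\mathcal B$ be the set of $\beta\in L^\infty([0,T)\times\mathbb R)$ that are odd in $l$ and bounded by $K$. It is convex, weak\* compact and metrizable. For $\beta\in\mathcal B$, write $H=H^\beta$, $\lambda=H_l$ and
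$$J_0=\int_{-\infty}^lH\,dl',\qquad J_1=\int_l^\infty(1-H)\,dl',\qquad \rho_v=e^{\gamma(J_v-J^\kappa_v(t,H))}.$$
By symmetry, $J_0-J_1=l$ and $\rho_0(t,l)=\rho_1(t,-l)$. Define
$$\mu=\gamma\Big(H-\frac12\Big)+\frac r\gamma(\rho_0-\rho_1),\qquad \Theta=rH(1-H)(\rho_0-\rho_1)\Big(\frac1{\lambda^\kappa(t,H)}-\frac1\lambda\Big). \tag{4.10}$$

We first bound $\rho_v$. With $s=T-t$, the estimates (4.9) for $H$ and $H^\circ$ give
$$J_1\le l^-+KT+\sqrt T,\qquad l^\kappa(t,H)\le\kappa(l+Ks)+\gamma\kappa^2s/2 .$$
Since $J_1^\kappa\ge\max(0,-l^\kappa)$ and $\kappa>1$, the function $\rho_1$ is bounded by a constant depending only on $\gamma,\kappa,T$. By symmetry, so is $\rho_0$.

The second estimate in (4.9) bounds $H(1-H)/\lambda$ and $H(1-H)/\lambda^\kappa$. Thus $|\Theta|\le K_0r$, with $K_0$ independent of $\beta$ and $r$, and $\mu+\Theta\in\mathcal B$ for all small $r$.

By Lemma 4.5 and dominated convergence, the map $\beta\mapsto\mu+\Theta$ is weak\* continuous. The Schauder–Tychonoff theorem gives a fixed point, which we use from now on.

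Interior estimates and (4.9) show that $\lambda\to0$ as $l\to-\infty$, locally uniformly in $t<T$. Integrating the equation for $H$ gives
$$\partial_tJ_0+\tfrac12\lambda=-\int_{-\infty}^l\beta\lambda\,dl' .$$
So $J_0$ is locally Lipschitz, and $\beta=\mu+\Theta$ is locally Hölder. By Schauder estimates, $H$ is a classical solution, and $\mu,\Theta,\lambda$ are locally Lipschitz in $l$.

Using $\partial_l\log\rho_v=\gamma(H-v)(1-\lambda/\lambda^\kappa)$, we compute
$$\partial_l\Big[\frac\gamma2H(1-H)+\frac r\gamma\big(H\rho_1+(1-H)\rho_0-1\big)\Big]=-(\mu+\Theta)\lambda .$$
The bracket vanishes as $l\to-\infty$, since $H\to0$, $\rho_0\to1$ and $\rho_1$ is bounded. It therefore equals $\partial_tJ_0+\frac12\lambda$. Adding $(H-v)\mu$, we obtain for $v=0,1$
$$\partial_tJ_v+\tfrac12\partial_{ll}J_v+\mu\,\partial_lJ_v=\frac\gamma2(v-H)^2+\frac r\gamma(\rho_v-1),\qquad\partial_lJ_v=H-v. \tag{4.11}$$

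#### 4.3.4. Verification

We define a state $L$, a price $P$ and a process $\mathcal J$ in two phases.

- **Phase I.** Here $dL=dY+\mu(t,L)\,dt$, $P=H(t,L)$ and $\mathcal J=J_{\tilde v}(t,L)$. Put $\Lambda=\lambda(t,L)$ and $\bar\theta=\Theta(t,L)$.
- **Phase II.** With known remaining variance $s_t$, here $dL=dY+\gamma(P-\frac12)\,dA$, $P=H^\circ(s_t,L)$ and $\mathcal J=C(s_t,L)-\tilde vL$. Put $\Lambda=H^\circ_l(s_t,L)$ and $\bar\theta=0$.

For Theorem 3.1, Phase I lasts until $\varrho$. If $\varrho<T$, we then reset $L$ to $l^\kappa(\varrho,P_{\varrho-})$, so that the price does not jump, and take $s_t=\kappa^2(T-t)$. For Proposition 2.1, we use Phase II throughout, with $s_t=A_T-A_t$, and omit the Poisson terms below.

In both cases, choose $L_0$ so that $P_0=\nu(\{1\})$, and set $P_T=\mathbf 1_{\{L_T>0\}}$. The equations for $L$ are solved path by path, so they define a pricing rule. Itô's formula gives the first identity in (3.1).

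*A bound for all strategies.* By Itô's formula, (4.11) and the equation for $C$, every strategy satisfies
$$e^{-\gamma(\Pi_t+\mathcal J_t)}=e^{-\gamma\mathcal J_0}\,\mathcal E\Big(\gamma\int(\tilde v-P)\,dZ+\int_0^{\cdot\wedge\varrho}\big(\rho_{\tilde v}(s,L_{s-})-1\big)(dS_s-r\,ds)\Big)_t .$$
The integrands and $A_T$ are bounded, so this process is a martingale. As $t\to T$, $\mathcal J_t$ tends to $L_T^+-\tilde vL_T\ge0$. Hence
$$\mathbb E\big[e^{-\gamma\Pi_T}\big]\ge\mathbb E\big[e^{-\gamma\mathcal J_0}\big],$$
with equality if $\tilde v=\mathbf 1_{\{L_T>0\}}$ a.s.

*A rational strategy attaining the bound.* We use the $h$-transform of Back (1992), in the binary form familiar from Back and Baruch (2004). On an auxiliary space, let $dY=\bar\theta\,dt+\sigma\,d\hat B$, where $\hat B$ is a Brownian motion independent of $S$.

Given $S$, the price is a bounded martingale with $dP=\Lambda\sigma\,d\hat B$. It converges to $P_T$, because $L_T\ne0$ a.s. Define $\tilde v=P_T$. Then $\tilde v$ has law $\nu$, is independent of $S$, and satisfies $P_t=\mathbb E[\tilde v\mid\mathcal F^m_t]$.

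By Girsanov's theorem,
$$B=\hat B-\int\sigma\Lambda\,\frac{\tilde v-P}{P(1-P)}\,dt$$
is a Brownian motion independent of $(\tilde v,S)$. Thus $Y=X+Z$, with $\theta$ as in (3.1). The resulting equation for $L$ has locally Lipschitz coefficients before $T$. So $L$ is adapted to $(\tilde v,B,S)$, and the construction carries over to the original space.

Applying Itô's formula to $\log P$ on $\{\tilde v=1\}$ and to $\log(1-P)$ on $\{\tilde v=0\}$, and localizing, gives
$$\mathbb E\int_0^T(\theta_t-\bar\theta_t)^2\sigma_t^{-2}\,dt\le2\log2 .$$
So $\mathbb E\int|\theta|\,dt<\infty$, and $X$ is admissible. It attains the bound above, and the pair is an equilibrium. Moreover, $\mathbb E[\theta_t\mid\mathcal F^m_t]=\bar\theta_t$.

In Proposition 2.1 we have $\bar\theta=0$, so the equilibrium is inconspicuous. In Theorem 3.1, (2.1) gives the upper bound on $\operatorname{Ent}(X)$. Since $A_T$ is random there, Theorem 2.1 gives $\operatorname{Ent}(X)>0$. ∎
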